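# Minimax Exponents for Reduced-Rank Discriminant Analysis with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced-rank linear discriminant analysis assumes that the means of $L$ Gaussian classes in $\mathbb R^p$ span at most $r$ dimensions. Bing, Li and Wegkamp proposed a regression-based classifier for this model. For bounded class separation, they showed that its excess risk is at most of order $r(p+L)L\log^2(n)/n$.

In this paper, we determine how far that bound can be improved. We assume comparable class probabilities, $r/\log L\to\infty$, a largest squared Mahalanobis distance between $1$ and a given $\Delta\in[2,4\log L]$, and a ratio of smallest to largest squared distance of at least a fixed $\kappa\in(0,1)$. We find the minimax excess risk for every sample size, up to a factor $L^{o(1)}$. In general it is not given by counting parameters: its exponent depends on $\kappa$ and, for bounded $\Delta$, has two phase transitions in the rank. For bounded $\Delta$ and $n\gtrsim L(p+L)\log^2 n$, we also find the worst-case risk of the regression-based classifier, up to a factor $L^{o(1)}\log n$. With the tuning behind the published bound, that classifier is optimal to this precision when $p\ge L$, and loses a power of $L$ when $p\le L^{1-\delta}$.

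## 1 Introduction

Linear discriminant analysis (LDA) is often combined with a rank constraint when there are many classes. The constraint lowers the number of mean parameters from $pL$ to about $r(p+L)$. This paper studies what that reduction is worth in terms of misclassification risk.

We observe $n$ independent copies of a pair $(X,Y)\in\mathbb R^p\times[L]$, $L\ge2$, with
$$
\mathbb P\{Y=k\}=\pi_k,\qquad X\mid Y=k\sim\mathcal N_p(\mu_k,\Sigma_w).
$$
Write $M=(\mu_1,\dots,\mu_L)$ and $d_{k\ell}=(\mu_k-\mu_\ell)^\top\Sigma_w^{-1}(\mu_k-\mu_\ell)$. Fix constants $\kappa\in(0,1)$ and $c_\pi\in(0,1]$. Let $\Theta$ consist of all $(\pi,M,\Sigma_w)$ with $\Sigma_w$ positive definite, $\mathbb E X=0$, $\operatorname{rank}(M)\le r$, $c_\pi\le L\pi_k\le 1/c_\pi$ for all $k$, and
$$
1\le\max_{k\ne\ell}d_{k\ell}\le\Delta,\qquad \min_{k\ne\ell}d_{k\ell}\ge\kappa\max_{k\ne\ell}d_{k\ell}. \tag{1.1}
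$$
For a classifier $\hat g$, let $\mathcal R(\hat g)$ be its error probability given the training data, minus the Bayes error. We study
$$
\mathcal R_n^*=\inf_{\hat g}\sup_{\Theta}\mathbb E\,\mathcal R(\hat g).
$$

### 1.1 Existing results

The space $\Theta$ comes from Bing, Li and Wegkamp (2024), henceforth BLW, and $\kappa$ is the constant in their Assumption 2. They convert a reduced-rank regression of the labels on the features into a classifier $\hat g_{\rm RR}$. When $\Delta\asymp1$, the eigenvalues of $\Sigma_w$ are of order one and $(p+L)\log n\le cn$, their Corollary 9 gives
$$
\mathbb E\,\mathcal R(\hat g_{\rm RR})\lesssim \frac{r(p+L)L}{n}\log^2 n. \tag{1.2}
$$
They prove no lower bound. In discussing the sparse version of their model, they ask for the optimal dependence on $L$.

For two classes, minimax lower bounds on the excess risk appear in Cai and Zhang (2019) and Bing and Wegkamp (2023). The latter also give multi-class upper bounds in a factor model. Abramovich and Pensky (2019) let $L$ grow and show that a small error probability requires squared distances of order $\log L$, but they do not study the excess risk. Levy and Abramovich (2023) obtain the bound $\sqrt{r(p+L)/n}$ in low-rank multinomial logistic regression. Lower bounds for logistic models do not transfer to $\Theta$, where the law of $X$ is a Gaussian mixture. We know of no earlier determination of $\mathcal R_n^*$ for growing $L$.

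### 1.2 Our contributions

Throughout the paper we assume
$$
C_0\log L\le r\le p\wedge L,\qquad 2\le\Delta\le4\log L, \tag{1.3}
$$
for a large constant $C_0$. A volume argument shows that (1.1) already forces $r\gtrsim\log L$.

The answer involves a two-dimensional quadratic program. With $s=\sqrt{\Delta/2}$ and real $m\in[1,L]$, define $q(m)=e^{-I(m)}$, where
$$
I(m)=\min\left\{\frac{t_1^2+t_2^2}{2}:\ t_1\ge\sqrt{2\log m}-s,\quad t_1+\sqrt{1-\kappa}\,t_2\ge\sqrt{2\kappa\log L}-s\right\}. \tag{1.4}
$$
Set
$$
\Psi_n=\Big(1\wedge\frac{rL}{n}\Big)q(L)+\Big(1\wedge\frac{rp}{n}\Big)q(m_n),\qquad m_n=L\wedge\Big(r\vee\frac{rpL}{n}\Big). \tag{1.5}
$$
Our bounds are non-asymptotic. When $r/\log L\to\infty$, they give the following.

**(a) The minimax rate.** For every $n$, we have $\mathcal R_n^*=L^{o(1)}\Psi_n$. In particular, if $\Delta$ is bounded, $n\ge pL$ and $r=L^{\rho+o(1)}$, then
$$
\mathcal R_n^*=L^{o(1)}\,\frac rn\left(1+pL^{-\vartheta(\rho)}\right), \tag{1.6}
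$$
where
$$
\vartheta(\rho)=
\begin{cases}
\dfrac{\kappa}{2-\kappa}, & 0\le\rho\le\dfrac{\kappa}{(2-\kappa)^2},\\[2ex]
\rho+\dfrac{(\sqrt\kappa-\sqrt\rho)^2}{1-\kappa}, & \dfrac{\kappa}{(2-\kappa)^2}\le\rho\le\kappa,\\[2ex]
\rho, & \kappa\le\rho\le1.
\end{cases}
$$
Thus $\kappa$, which enters (1.2) only through a multiplicative constant, controls the exponent of the true rate. Once $r\ge L^\kappa$, the rate (1.6) is $L^{o(1)}p/n$, the same as without a rank constraint.

**(b) The risk of reduced-rank regression.** For bounded $\Delta$, $n\gtrsim L(p+L)\log^2n$ and the tuning behind (1.2), the worst-case risk of $\hat g_{\rm RR}$ is $r(p+L)q(r)/n$, up to a factor $L^{o(1)}\log n$. This covers all sample sizes at which the right side of (1.2) is below one. To this precision, (1.2) can be improved by the factor $L^{1+\vartheta(\rho)}$ and no further.

The two terms of (1.5) have different sources. The $rL$ coordinates of the means inside their span are spread over all classes. The error in the $rp$ parameters of the span can instead be concentrated on $m_n$ classes. In the worst case these classes lie as far from the others as (1.1) permits, so the Bayes rule selects them unusually often. The quantity $q(m)$ measures the largest average accuracy that $m$ classes can have.

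Section 2 defines the classifiers and Section 3 states the results. All proofs are in the appendices.

### 1.3 Notation

Constants $c,C,C_0,\dots$ depend only on $\kappa$ and $c_\pi$ unless stated otherwise, and unnumbered ones may change between lines. By (1.3), taking $C_0$ large also makes $L$ large. The letter $K$ denotes a factor $e^{C\sqrt{\log L}}$, so it absorbs powers of $\log L$. We put
$$
\zeta=\sqrt{\log L}+\sqrt{\log^3(L)/r}.
$$
Then $e^{C\zeta}=L^{o(1)}$ if $r/\log L\to\infty$, and $e^{C\zeta}\le K$ if $r\ge\log^2L$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $A_S$ is the submatrix of $A$ with columns in $S$. The vector $Z$ is standard Gaussian, and $\Phi$ is the standard normal distribution function.

## 2 Methodology

Let $\hat\pi$ be the vector of class frequencies and $\hat M=(\hat\mu_1,\dots,\hat\mu_L)$ the matrix of class averages. Let $\hat\Sigma_w$ be the pooled within-class covariance matrix, with divisor $n-L$. A rule that is undefined on a given sample returns the label 1.

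### 2.1 The reduced-rank regression classifier

Let $\mathbf X$ be the feature matrix, $\mathbf Y$ the matrix of label indicators and $\hat\Sigma=\mathbf X^\top\mathbf X/n$. BLW compute
$$
\hat B\in\arg\min_B\Big\{\frac1n\|\mathbf Y-\mathbf XB\|_F^2+\lambda\operatorname{rank}(B)\Big\},\qquad
\hat H=\operatorname{diag}(\hat\pi)-\hat B^\top\hat\Sigma\hat B,\qquad \hat B^*=\hat B\hat H^+ .
$$
Their rule $\hat g_{\rm RR}(x)$ maximizes $(x-\hat\mu_k/2)^\top\hat B^*_{\cdot k}+\log\hat\pi_k$ over $k$.

### 2.2 A multiscale classifier

To attain (1.5) for all $n$ and $p$, we control the error on every subset of classes. Define the norm
$$
\|A\|_\star=\max_{\emptyset\ne S\subseteq[L]}\frac{\|A_S\|}{\sqrt{p+|S|\log L}} .
$$
Let $\delta_0=1/\log L$. For $A=(a_1,\dots,a_L)$, write $D(A)=\max_{k,\ell}\|a_k-a_\ell\|^2$. Let $\mathcal M$ be the compact set of $p\times L$ matrices of rank at most $r$ with
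$$
\max_k\|a_k\|^2\le2\Delta,\qquad \tfrac12\le D(A)\le(1+\delta_0)\Delta,\qquad \min_{k\ne\ell}\|a_k-a_\ell\|^2\ge(1-2\delta_0)\kappa D(A).
$$
We set
$$
\hat A\in\arg\min_{A\in\mathcal M}\|\hat\Sigma_w^{-1/2}\hat M-A\|_\star,\qquad
\hat g_\star(x)=\arg\max_k\Big\{\hat a_k^\top\hat\Sigma_w^{-1/2}x-\tfrac12\|\hat a_k\|^2+\log(L\hat\pi_k)\Big\}.
$$
This rule uses $r$, $\kappa$ and $\Delta$. It serves to identify the minimax rate, and we do not claim that it can be computed efficiently.

## 3 Theoretical guarantees

Section 3.1 bounds the excess risk in terms of the ordered errors of the discriminant functions. Section 3.2 gives the minimax rate, and Section 3.3 treats $\hat g_{\rm RR}$.

### 3.1 A reduction to ordered estimation errors

In the coordinates $z=\Sigma_w^{-1/2}x$, the Bayes rule maximizes
$$
h_k(z)=b_k^\top z+c_k,\qquad b_k=\Sigma_w^{-1/2}\mu_k,\quad c_k=\log(L\pi_k)-\|b_k\|^2/2 .
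$$
Writing $\bar h=\max_kh_k$, a change of measure gives
$$
\mathcal R(\hat g)=\frac1L\,\mathbb E_Z\left[e^{\bar h(Z)}-e^{h_{\hat g(Z)}(Z)}\right]. \tag{3.1}
$$
Call a family of $L$ affine functions $b_k^\top z+c_k$ *regular* if, with $D=\max_{k,\ell}\|b_k-b_\ell\|^2$,
$$
\begin{gathered}
\max_k\|b_k\|^2\le4\Delta,\qquad \max_k\big|c_k+\|b_k\|^2/2\big|\le4+\log(2/c_\pi),\\
\tfrac14\le D\le(1+3\delta_0)\Delta,\qquad \min_{k\ne\ell}\|b_k-b_\ell\|^2\ge(1-4\delta_0)\kappa D .
\end{gathered}
$$
The true family is regular. Indeed, $\mathbb EX=0$ places the origin in the convex hull of the $b_k$, so $\|b_k\|^2\le\Delta$.

The first proposition limits the share of the accuracy that any $m$ classes can carry.

**Proposition 1.** *Assume (1.3). For every regular family and every $S\subseteq[L]$ of size $m\ge1$, there is a $C\sqrt{\log L}$-Lipschitz function $\psi_S$ such that*
$$
\psi_S\ge\bar h-C\sqrt{\log L}\,\Big(\bar h-\max_{k\in S}h_k\Big),\qquad \mathbb E e^{\psi_S(Z)}\le Kmq(m).
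$$

*Proof.* See Appendix A.1.

Taking $S=[L]$ shows that the Bayes accuracy, and hence every excess risk, is at most $Kq(L)$.

For estimates $\hat h_k(z)=\hat b_k^\top z+\hat c_k$, put $e_k=\|\hat b_k-b_k\|+|\hat c_k-c_k|$. Let $e_{(1)}\ge\dots\ge e_{(L)}$ be the ordered errors.

**Proposition 2.** *Assume (1.3) and let the parameter lie in $\Theta$. Suppose that $(\hat h_k)$ is regular, or that $e_{(1)}\le1/\sqrt{\log L}$. Then $\hat g=\arg\max_k\hat h_k$ satisfies*
$$
\mathcal R(\hat g)\le\frac KL\max_{m\in[L]}\ (e_{(m)}^2\wedge1)\,m\,q(m).
$$

*Proof.* See Appendix A.2.

Proposition 2 of BLW adds up near ties between all pairs of classes. Our bound counts a near tie only where the two classes also lead all the others.

### 3.2 The minimax rate

**Theorem 3.** *Under (1.3), for all $n\ge1$,*
$$
\sup_\Theta\mathbb E\,\mathcal R(\hat g_\star)\le e^{C\sqrt{\log L}}\,\Psi_n .
$$

*Proof.* See Appendix A.3.

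**Theorem 4.** *Under (1.3), for all $n\ge1$,*
$$
\mathcal R_n^*\ge e^{-C\zeta}\,\Psi_n .
$$
*This holds even if it is known that $\Sigma_w=\mathbf I_p$ and that $\pi$ is uniform.*

*Proof.* See Appendix A.4.

At $\Delta=4\log L$ we have $q\equiv1$, and $\Psi_n$ has the order of the parameter count $1\wedge r(p+L)/n$. The next corollary describes the other end of the range, which contains the regime of (1.2).

**Corollary 5.** *Under (1.3), let $L\to\infty$, $r/\log L\to\infty$ and $\Delta=o(\log L)$.*

*(i) If $r=L^{\rho+o(1)}$ and $n\ge pL$, then (1.6) holds.*

*(ii) Let $n_*=rL+p\min\{L,rL^{1-\kappa}\}$. If $n\le n_*$, then $\mathcal R_n^*=L^{-1+o(1)}$. For every fixed $\delta>0$ there is $\delta'>0$ such that $n\ge n_*L^\delta$ implies $\mathcal R_n^*\le L^{-1-\delta'}$ for large $L$.*

*Proof.* See Appendix A.5.

In this regime the Bayes accuracy is itself $L^{-1+o(1)}$. So $n_*$ is the sample size beyond which data reduce the worst-case excess risk by a power of $L$. For $p\ge L$ and $r\le L^\kappa$, it exceeds the number of parameters by a factor of order $L^{1-\kappa}$.

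*Remark 1.* When $r\asymp\log L$, the factor $e^{C\zeta}$ is a power of $L$. Theorems 3 and 4 do not identify the exponent in that boundary case.

### 3.3 The risk of reduced-rank regression

We take
$$
\lambda=C_\lambda\frac{(p+L)\log n}{nL}. \tag{3.2}
$$
The condition displayed in Theorem 8 of BLW contains a square root, but (3.2) is the order that their proof requires and that yields (1.2).

**Theorem 6.** *Assume (1.3) and $\Delta\le\Delta_0$ for a constant $\Delta_0$. Take $C_\lambda$ sufficiently large, and let $n\ge2$ satisfy $n\ge C'L(p+L)\log^2n$ for a sufficiently large $C'$. Then*
$$
e^{-C\zeta}\,\frac{r(p+L)}{n}\,q(r)\ \le\ \sup_\Theta\mathbb E\,\mathcal R(\hat g_{\rm RR})\ \le\ e^{C\sqrt{\log L}}\,\frac{r(p+L)\log n}{n}\,q(r).
$$
*Here $C_\lambda$ may depend on $\Delta_0$, and $C,C'$ may depend on $\Delta_0$ and $C_\lambda$.*

*Proof.* See Appendix A.6.

At these sample sizes $m_n=r$. Suppose that $r/\log L\to\infty$. If $p\ge L$, then $\hat g_{\rm RR}$ is minimax up to $L^{o(1)}\log n$. If $p\le L^{1-\delta}$ for a fixed $\delta>0$, then both $L/p$ and $q(r)/q(L)$ are at least a power of $L$, so $\hat g_{\rm RR}$ is polynomially suboptimal.

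For example, take $\kappa=1/2$, $\Delta=2$ and $r=\lceil\log^2L\rceil$, with $n$ as in Theorem 6. Up to $L^{o(1)}$ and powers of $\log n$, we obtain:

| | Bound (1.2) | Worst-case risk of $\hat g_{\rm RR}$ | Minimax risk |
|---|---|---|---|
| $p=L$ | $L^2/n$ | $L^{2/3}/n$ | $L^{2/3}/n$ |
| $p=\lceil L^{1/3}\rceil$ | $L^2/n$ | $L^{2/3}/n$ | $1/n$ |

## Appendix A. Main proofs

The proofs use Lemmas 7–10 and the standard facts (F1)–(F4), all given in Appendix B.

### A.1 Proof of Proposition 1

Put $T=[L]\setminus S$. By Lemma 7(b,c), it suffices to prove the bound with $q$ computed at $((1-4\delta_0)\kappa,D)$ in place of $(\kappa,\Delta)$. In this proof only, we write $\kappa$ for $(1-4\delta_0)\kappa$ and $s=\sqrt{D/2}$. All squared distances between slopes then lie in $[2\kappa s^2,2s^2]$.

Let $\alpha_1,\alpha_2$ be the multipliers of Lemma 7(a), and put $\alpha=\alpha_2/s\le C\sqrt{\log L}$. Define
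$$
\psi_S=(1+\alpha)\max_Sh_k-\alpha\max_Th_\ell,
$$
omitting the second term if $\alpha=0$. If $\alpha>0$, then $m<L^\kappa$, so $|T|\ge L/2$.

The pointwise lower bound follows from $\max_Th_\ell\le\bar h$. The gradient has the form $b_k+\alpha(b_k-b_\ell)$, with norm at most $2\sqrt\Delta+\sqrt2\alpha_2\le C\sqrt{\log L}$.

Replacing every $c_k$ by $-\|b_k\|^2/2$ changes $\psi_S$ by at most $C\sqrt{\log L}$. We then apply Lemma 8, comparing the variables $b_k^\top Z$ with
$$
s(g_k+\sqrt{1-\kappa}\,g_0)\quad(k\in S),\qquad \sqrt\kappa\,s\,g_\ell\quad(\ell\in T),
$$
where the $g_i$ are independent standard normals. These have squared distances $2\kappa s^2$ within $T$ and $2s^2$ for all other pairs. With $t=s+\alpha_2$, we get
$$
\log\mathbb Ee^{\psi_S}\le\log K+\log\mathbb Ee^{t\max_Sg_k}+\log\mathbb Ee^{-\alpha_2\sqrt\kappa\max_Tg_\ell}+\frac{(1-\kappa)t^2-(2-\kappa)ts+\kappa s\alpha_2}{2}. \tag{A.1}
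$$

The first expectation on the right is at most $m\,e^{(t^2-\alpha_1^2)/2}$. If $\alpha_1=0$, this follows by bounding the maximum by a sum. If $\alpha_1>0$, then $a:=\sqrt{2\log m}=t+\alpha_1$, and Jensen's inequality gives the bound $(me^{a^2/2})^{t/a}=e^{ta}=m\,e^{(t^2-\alpha_1^2)/2}$.

For the second expectation we may assume $\alpha_2>0$. Then
$$
\mathbb P\Big\{\max_Tg_\ell\le\sqrt{2\log L}-1\Big\}\le\exp\Big(-\frac L2\,\Phi\big(1-\sqrt{2\log L}\big)\Big)\le L^{-8}.
$$
By Cauchy–Schwarz and $\alpha_2^2\le2\log L$, this event contributes at most $L^{-4}e^{\alpha_2^2}\le L^{-2}$. The second expectation is therefore at most $Ke^{-\alpha_2\sqrt{2\kappa\log L}}$.

Substituting in (A.1) gives
$$
\log\mathbb Ee^{\psi_S}\le\log(Km)-\frac{\alpha_1^2}{2}+\frac{(2-\kappa)\alpha_2^2}{2}-\alpha_2\big(\sqrt{2\kappa\log L}-s\big).
$$
By complementary slackness, the last product equals $\alpha_2(\alpha_1+(2-\kappa)\alpha_2)$. The right side is thus
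$$
\log(Km)-\frac{(\alpha_1+\alpha_2)^2+(1-\kappa)\alpha_2^2}{2}=\log(Km)-I(m).\qquad\blacksquare
$$

### A.2 Proof of Proposition 2

Relabel the classes so that $e_1\ge\dots\ge e_L$. Let $w_k$ be the unit vector along $\hat b_k-b_k$, or zero if this difference vanishes. Put $W=1+\max_k|w_k^\top Z|$, so that $|\hat h_k(Z)-h_k(Z)|\le e_kW$.

Let $S_0=[m_0]$ be the set of indices with $e_k>1/\sqrt{\log L}$. Write $k$ for the Bayes label and $\ell$ for the estimated label at $Z$. We bound the integrand $e^{h_k}-e^{h_\ell}$ of (3.1) in two cases.

*Case 1: $k\wedge\ell\le m_0$.* Then $m_0\ge1$, so $(\hat h_i)$ is regular. Let $\hat\psi_{S_0}$ be its function from Proposition 1. If $k\in S_0$, then $h_k\le\psi_{S_0}$. Otherwise $\ell\in S_0$ and
$$
h_k\le\hat h_k+W\le\hat h_\ell+W\le\hat\psi_{S_0}+W.
$$
By Proposition 1 and Lemma 9(a), this case contributes at most
$$
Km_0q(m_0)\le K\log L\,(e_{m_0}^2\wedge1)\,m_0q(m_0).
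$$

*Case 2: $k\ne\ell$ and $k\wedge\ell>m_0$.* Then $j\le k\wedge\ell<2j$ for one of the $O(\log L)$ values $j=2^i(m_0+1)\le L$. Put $S=[2j\wedge L]$, and let $\gamma$ be the gap between the two largest $h_i(Z)$. Both $\gamma$ and $\bar h-\max_Sh_i$ are at most $h_k-h_\ell\le2e_jW$. Since $e_j\le1/\sqrt{\log L}$, Proposition 1 gives $h_k\le\psi_S+CW$. Splitting according to $a=\lceil W\rceil$, the integrand is at most
$$
2e_jWe^{\psi_S+CW}\mathbf 1\{\gamma\le2e_jW\}\le2e_j\sum_{a\ge1}a\,e^{1-a}\,e^{\psi_S+(C+1)W}\mathbf 1\{\gamma\le2ae_j\}.
$$
Apply Lemma 9(b) to $\psi_S+(C+1)W$, then Lemma 9(a) and Proposition 1. The expectation is at most $Ke_j^2|S|q(|S|)\le2Ke_j^2jq(j)$. Summing over $j$ completes the proof. $\blacksquare$

### A.3 Proof of Theorem 3

If $n\le r(p+L)\log^3L$, then $\Psi_n\ge q(L)/(2\log^3L)$, and the bound $\mathcal R\le Kq(L)$ suffices. Assume that $n$ is larger. Put
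$$
\delta_\pi=\max_k\Big|\frac{\hat\pi_k}{\pi_k}-1\Big|,\qquad \delta_\Sigma=\|\Sigma_w^{-1/2}\hat\Sigma_w\Sigma_w^{-1/2}-\mathbf I_p\|,\qquad \Xi=\Sigma_w^{-1/2}(\hat M-M).
$$
Bernstein's inequality gives $\mathbb E\delta_\pi^2\le CL\log L/n$.

Condition on labels with $\delta_\pi\le1/2$. The matrix $(n-L)\hat\Sigma_w$ is Wishart, so (F4) gives $\mathbb E\delta_\Sigma^2\le Cp/n$. Moreover $\Xi=G\operatorname{diag}(n\hat\pi)^{-1/2}$ for a standard Gaussian matrix $G$. For $|S|=m$,
$$
\mathbb P\big\{\|G_S\|>\sqrt p+\sqrt m+2\sqrt{m\log L}+u\big\}\le L^{-2m}e^{-u^2/2}.
$$
A union bound over $S$ yields $\mathbb E\|\Xi\|_\star^2\le CL/n$.

Let $\mathcal E=\{\delta_\pi\le1/2,\ \delta_\Sigma\le\delta_0/2\}$. By Markov's inequality, $\mathcal E^c$ contributes at most $Kq(L)(p+L)/n\le K\Psi_n$ to the expected excess risk.

On $\mathcal E$, the matrix $Q=\hat\Sigma_w^{-1/2}\Sigma_w^{1/2}$ satisfies
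$$
\|QQ^\top-\mathbf I_p\|=\|Q^\top Q-\mathbf I_p\|\le2\delta_\Sigma\le\delta_0.
$$
Hence $A^0=(Qb_1,\dots,Qb_L)$ belongs to $\mathcal M$, and $\|\hat A-A^0\|_\star\le2\|Q\Xi\|_\star\le4\|\Xi\|_\star$. In whitened coordinates the estimated slopes are $\hat b_k=Q^\top\hat a_k$. The definition of $\mathcal M$ makes the estimated family regular, and
$$
e_k\le C\log L\,\big(\|\hat a_k-Qb_k\|+\delta_\Sigma+\delta_\pi\big).
$$
Every submatrix of $\hat A-A^0$ with $m$ columns has rank at most $m\wedge2r$. The $m$th largest squared column norm is therefore at most
$$
16\,\frac{m\wedge2r}{m}\,(p+m\log L)\,\|\Xi\|_\star^2 .
$$
Let $U=1+(n/L)(\|\Xi\|_\star^2+\delta_\pi^2)+(n/p)\delta_\Sigma^2$. Then $\mathbb E[U\mathbf 1_{\mathcal E}]\le C\log L$, and
$$
e_{(m)}^2\wedge1\le KU\left(\frac{rL}{n}+\min\Big\{1,\frac{pL}{n},\frac{rpL}{nm}\Big\}\right).
$$

Multiply by $mq(m)/L$ and use Lemma 7(b). The first term in parentheses gives at most $(rL/n)q(L)$. The second gives at most $(rp/n)q(m_n)$: for $m\le m_n$ because $mq(m)$ is nondecreasing, and for $m\ge m_n$ because $q$ is nonincreasing. Proposition 2 finishes the proof. $\blacksquare$

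### A.4 Proof of Theorem 4

Take $\Sigma_w=\mathbf I_p$, uniform $\pi$ and $r_0=\lfloor r/2\rfloor$. Since $1\wedge(rp/n)\le m_n/L$, Lemma 7(b) gives $\Psi_n\le2q(L)\le2\Psi_L$. The minimax risk is nonincreasing in $n$, so we may assume $n\ge L$.

*Step 1: the loss at a near tie.* Suppose that $\mu_i=\nu_i+\theta_i$, with the $\nu_i$ and the $\theta_i$ in two orthogonal subspaces. Let $x$ and $y$ be the corresponding components of the test point. The true scores are
$$
H_i=h_i(x)+\xi_i-\|\theta_i\|^2/2,\qquad h_i(x)=\nu_i^\top x-\|\nu_i\|^2/2,\quad \xi_i=\theta_i^\top y.
$$
Let $\epsilon\le1/8$, and let $x$ lie in the set $\mathcal T_\epsilon$ of Lemma 10, with leading label $k\in S$ and runner-up $\ell$. For a predicted label $i$, define its *rival* as $j=k$ if $i\ne k$, and $j=\ell$ otherwise. Then $h_j(x)\ge\bar h(x)-\epsilon$. If
$$
\xi_j-\xi_i\ge3\epsilon,\qquad \xi_j\ge-1,\qquad \|\theta_j\|\le4\epsilon, \tag{A.2}
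$$
then $H_j-H_i\ge\epsilon$ and $H_j\ge\bar h(x)-2$. Consequently
$$
\max_ae^{H_a}-e^{H_i}\ge c\,\epsilon\,e^{\bar h(x)}. \tag{A.3}
$$

*Step 2: the prior.* We use two choices of integers:
$$
(m,d,J)=(L,\ r_0,\ L)\qquad\text{and}\qquad (m,d,J)=(\lfloor m_n\rfloor,\ p-r_0,\ r_0).
$$
In both cases there are unit vectors $v_1,\dots,v_m\in\mathbb R^J$ at mutual distance at least one, with $\|\sum_k v_kv_k^\top\|\le Cm/J$. In the first case take the standard basis. In the second, normalized random sign vectors work, by Hoeffding's inequality and (F4).

Set $v_i=0$ for $i>m$, and then subtract the average of all $L$ vectors from each. The operator bound persists, $\|v_i\|\le2$, and $\|v_k-v_i\|\ge1$ whenever $k\in S=[m]$ and $i\ne k$.

For a small constant $c_3$, put
$$
\epsilon^2=\frac{c_3}{\log^2L}\Big(1\wedge\frac{dJL}{nm}\Big),\qquad \tau^2=\frac{\epsilon^2}{d}.
$$
Let $\Gamma\in\mathbb R^{d\times J}$ have independent $\mathcal N(0,\tau^2)$ entries. Take the $\nu_i$ of Lemma 10 in the first $r_0$ coordinates, and $\theta_i=\Gamma v_i$ in the next $d$. The means sum to zero, and their rank is at most $r_0+(d\wedge J)\le r$. The event $\mathcal G=\{\max_i\|\theta_i\|\le4\epsilon\}$ fails with probability at most $Le^{-d/2}$. On $\mathcal G$, Lemma 10(a) places the parameter in $\Theta$.

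*Step 3: the posterior.* Fix a test point with $x\in\mathcal T_\epsilon$ and $d/2\le\|y\|^2\le2d$, fixing any unused coordinates as well. Let $F=\sum_in\hat\pi_iv_iv_i^\top$. With probability at least $0.9$, we have $\max_i\hat\pi_i\le C\log L/L$, and hence
$$
\tau^2\|F\|\le Cc_3/\log L\le1.
$$
Given the data, the rows of $\Gamma$ are then independent Gaussian vectors with covariance $(\tau^{-2}\mathbf I+F)^{-1}\succeq\tau^2\mathbf I/2$. Given only the labels, their posterior means are independent centered Gaussian vectors with covariance
$$
\tau^2\mathbf I-(\tau^{-2}\mathbf I+F)^{-1}\preceq\tau^4F.
$$
So the posterior mean of each $\xi_i$ has variance at most $Cc_3\epsilon^2/\log L$. For small $c_3$, all these posterior means also lie in $[-\epsilon,\epsilon]$, with overall probability at least $0.8$.

On that event, let $i$ be the label predicted by an arbitrary classifier, and let $j$ be its rival. One of the two equals $k\in S$. The posterior law of $\xi_j-\xi_i$ is therefore Gaussian, with mean at least $-2\epsilon$ and variance at least $\epsilon^2/4$. Also, each $\xi_a$ has prior variance at most $8\epsilon^2$. Thus $\mathcal G$ and (A.2) hold together with probability at least
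$$
0.8\,\Phi(-10)-Le^{-d/2}-16\epsilon^2\ge c.
$$

*Step 4: integration.* Integrate (A.3) over the test point, using (3.1), Fubini's theorem and Lemma 10(b):
$$
\sup_\Theta\mathbb E\,\mathcal R(\hat g)\ge\mathbb E[\mathbf 1_{\mathcal G}\mathcal R(\hat g)]\ge e^{-C\zeta}\epsilon^2\,\frac mL\,q(m)\ge e^{-C\zeta}\Big(\frac mL\wedge\frac{dJ}{n}\Big)q(m).
$$
The two choices of $(m,d,J)$ give the two terms of $\Psi_n$. $\blacksquare$

### A.5 Proof of Corollary 5

Rescale (1.4) by $\sqrt{2\log L}$. For $m=L^{\rho+o(1)}$, the ratio $I(m)/\log L$ tends to
$$
\min\{t_1^2+t_2^2:\ t_1\ge\sqrt\rho,\ t_1+\sqrt{1-\kappa}\,t_2\ge\sqrt\kappa\}=\vartheta(\rho).
$$
The three branches correspond to the second constraint alone, both constraints, and the first alone being active. This proves (i). It also gives $\Psi_n\le2q(L)=L^{-1+o(1)}$ for all $n$.

For (ii), let $n\le n_*$. If $n\le2rL$, the first term of $\Psi_n$ is at least $q(L)/2$. Otherwise $n\le2pL$ and $m_n\ge L^\kappa/2$, so the second term is at least $m_nq(m_n)/(2L)\ge L^{-1+o(1)}$.

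Now let $n\ge n_*L^\delta$, where we may take $\delta<\kappa$. The first term is at most $L^{-1-\delta+o(1)}$, and so is the second if $r\ge L^\kappa$. If $r<L^\kappa$, then $rpL/n\le L^{\kappa-\delta}$. By Lemma 7(b), the second term is at most $L^{\kappa-\delta-1}q(L^{\kappa-\delta})$. The claim follows since $\vartheta(\rho)>\rho$ for $\rho<\kappa$. $\blacksquare$

### A.6 Proof of Theorem 6

The classifier is equivariant under invertible linear maps of the features, so take $\Sigma_w=\mathbf I_p$. Put $\delta_n^2=(p+L)\log n/n$ and $\epsilon=\delta_n\sqrt L$. Then $\epsilon^2\le1/(C'\log L)$. By Bernstein's inequality, Gaussian tail bounds and (F4), with probability at least $1-C/n$,
$$
\delta_\pi+\|\hat\Sigma_w-\mathbf I_p\|+\max_k|(\hat\mu_k-\mu_k)^\top\mu_k|\le C\delta_n,\qquad \|\hat M-M\|\le C\epsilon .
$$
We work on this event. Its complement contributes at most $Kq(L)/n$ to the upper bound.

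*Step 1: an operator norm bound.* We claim that every $M_0$ with $\|M_0\|\le\sqrt{L\Delta}$ and $\|M_0-M\|\le\epsilon$ satisfies
$$
\operatorname{rank}(\hat B^*)\le\operatorname{rank}(M_0),\qquad \|\hat B^*-M_0\|\le C\epsilon. \tag{A.4}
$$
Write $D_\pi=\operatorname{diag}(\pi)$ and
$$
\Sigma_0=\mathbf I_p+M_0D_\pi M_0^\top,\qquad B_0=\Sigma_0^{-1}M_0D_\pi,\qquad H_0=D_\pi-B_0^\top\Sigma_0B_0.
$$
As in Lemma 1 of BLW, the Woodbury identity gives $B_0=M_0H_0$ and $H_0^{-1}=D_\pi^{-1}+M_0^\top M_0$. We have $\|\Sigma_0\|\le C$, $\|B_0\|\le C/\sqrt L$ and $\|H_0^{-1}\|\le CL$. Since $\hat\Sigma=(1-L/n)\hat\Sigma_w+\hat MD_{\hat\pi}\hat M^\top$, we also have $\|\hat\Sigma-\Sigma_0\|\le C\delta_n$.

By the Eckart–Young theorem, $\hat\Sigma^{1/2}\hat B$ is obtained from $\hat\Sigma^{-1/2}\hat MD_{\hat\pi}$ by deleting the singular values below $\sqrt\lambda$. The latter matrix is within $C\delta_n/\sqrt L<\sqrt\lambda$ of $\hat\Sigma^{-1/2}M_0D_{\hat\pi}$ when $C_\lambda$ is large. This proves the rank bound.

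The deleted part has norm at most $\sqrt\lambda$, so $\|\hat B-B_0\|\le C\delta_n/\sqrt L$. Hence $\|\hat H-H_0\|\le C\delta_n/L$, and $\hat H$ is invertible with $\|\hat H^{-1}\|\le CL$. The decomposition used by BLW,
$$
\hat B^*-M_0=(\hat B-B_0)\hat H^{-1}+M_0(H_0-\hat H)\hat H^{-1},
$$
now gives (A.4).

*Step 2: the upper bound.* Take $M_0=M$. Since $\|\hat\mu_k\|\le C$, we have $e_k\le C\|\hat B^*_{\cdot k}-\mu_k\|+C\delta_n$. The matrix $\hat B^*-M$ has rank at most $2r$ and norm at most $C\epsilon$. Therefore $e_{(m)}^2\le C\epsilon^2(1\wedge r/m)$, which is at most $1/\log L$ for large $C'$. Proposition 2 and Lemma 7(b) give $\mathcal R(\hat g_{\rm RR})\le K\delta_n^2\,r\,q(r)$.

*Step 3: the lower bound.* Let $c_4$ be a small constant. If $p\ge c_4L$, Theorem 4 suffices. Otherwise $r\le c_4L$.

Apply Lemma 10 with $m=r_0$, and let $M_0=(\nu_1,\dots,\nu_L)$. Choose orthonormal vectors $f_1,\dots,f_m$ orthogonal to $\mathbb R^{r_0}$. Set $f_i=0$ for $i>m$, and let $\bar f$ be the average of $f_1,\dots,f_L$. Define
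$$
\mu_i=\nu_i+\epsilon(f_i-\bar f).
$$
With uniform $\pi$, this parameter lies in $\Theta$ by Lemma 10(a), and $\|M-M_0\|\le\epsilon$.

Let $P$ and $P_0$ be the orthogonal projections onto the column spaces of $\hat B^*$ and $M_0$. By (A.4), $\|(\mathbf I-P)M_0\|\le C\epsilon$. Lemma 10(c) then gives $\|(\mathbf I-P)P_0\|\le C\epsilon\sqrt{r/L}<1$. Together with the rank bound in (A.4), this shows that the two spaces have equal dimension. Hence $\|P-P_0\|\le C\epsilon\sqrt{r/L}$.

For small $c_4$, the vectors $\nu_i'=P\mu_i$ and $\theta_i=(\mathbf I-P)\mu_i$ are within $\epsilon/4$ of $\nu_i$ and $\epsilon(f_i-\bar f)$, respectively. In particular, $\|\theta_i\|\le2\epsilon$, and $\|\theta_k-\theta_i\|\ge\epsilon/2$ for $k\le m$ and $i\ne k$.

Given the training data, $\hat g_{\rm RR}$ depends on the test point only through $x=PZ$, which is independent of $y=(\mathbf I-P)Z$. Apply Step 1 of Appendix A.4 to $\mu_i=\nu_i'+\theta_i$. For each $x\in\mathcal T_\epsilon$, condition (A.2) holds with probability at least $\Phi(-6)-4\epsilon^2\ge c$ over $y$. By (A.3) and Lemma 10(b),
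$$
\mathcal R(\hat g_{\rm RR})\ge e^{-C\zeta}\,\frac{\epsilon^2}{L}\,r_0\,q(r_0)\ge e^{-C\zeta}\,\frac{r(p+L)}{n}\,q(r).\qquad\blacksquare
$$

## Appendix B. Technical lemmas

### B.1 The rate function

**Lemma 7.** *(a) The minimizer of (1.4) is $t_1=\alpha_1+\alpha_2$, $t_2=\sqrt{1-\kappa}\,\alpha_2$, where $\alpha_i\ge0$ vanishes unless the $i$th constraint is active. All these numbers are at most $\sqrt{2\log L}$, and $\alpha_2>0$ implies $m<L^\kappa$.*

*(b) The function $q(m)$ is nonincreasing in $m$, and continuous and nondecreasing in $\Delta$. The function $mq(m)$ is nondecreasing in $m$.*

*(c) Multiplying $\kappa$ and $\Delta\le4\log L$ by factors $1+O(1/\log L)$ changes $I(m)$ by $O(1)$.*

*Proof.* The formulas in (a) are the Karush–Kuhn–Tucker conditions. The size bound holds because $(\sqrt{2\log L},0)$ is feasible. If $\alpha_2>0$, then $\sqrt{2\kappa\log L}-s>t_1\ge\sqrt{2\log m}-s$.

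In (b), only the last claim needs an argument. For $m'>m$, raise $t_1$ to $t_1\vee(\sqrt{2\log m'}-s)$. The cost is at most
$$
\tfrac12\big(\sqrt{2\log m'}-s\big)_+^2-\tfrac12\big(\sqrt{2\log m}-s\big)_+^2\le\log(m'/m).
$$

In (c), adding $O(1/\sqrt{\log L})$ to $t_1$ makes either minimizer feasible for the other program. $\blacksquare$

### B.2 Two Gaussian inequalities

The next lemma uses the interpolation of Kahane (1985), with a pattern of signs in the spirit of Gordon (1985). The case $\alpha=0$ is the classical fact that Gaussian signals become easier to tell apart as their distances grow. See Aishwarya and Li (2024) for entropy analogues.

**Lemma 8.** *Let $S,T$ partition $[L]$, with $S\neq\emptyset$. Let $\alpha\ge0$, with $\alpha=0$ if $T$ is empty. For a centered Gaussian vector $G$, put $w_k=e^{G_k-\operatorname{Var}(G_k)/2}$ and*
$$
V(G)=\mathbb E\Big[(\max_Sw_k)^{1+\alpha}(\max_Tw_\ell)^{-\alpha}\Big].
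$$
*For two such vectors $G^0,G^1$, write $d^i_{k\ell}=\mathbb E(G^i_k-G^i_\ell)^2$. If $d^1_{k\ell}\le d^0_{k\ell}$ for $k,\ell\in T$, and $d^1_{k\ell}\ge d^0_{k\ell}$ for all other pairs, then $V(G^0)\le V(G^1)$.*

*Proof.* For $\beta\ge1+\alpha$, let
$$
F(w)=\Big(\sum_Sw_k^\beta\Big)^{(1+\alpha)/\beta}\Big(\sum_Tw_\ell^\beta\Big)^{-\alpha/\beta}.
$$
For $k\ne\ell$, the mixed derivative $F_{k\ell}$ is nonnegative when $k,\ell\in T$, and nonpositive otherwise. Since $F$ is homogeneous of degree one, $\sum_\ell w_\ell F_{k\ell}=0$.

Take $G^0,G^1$ independent, with covariance matrices $\Sigma^0,\Sigma^1$, and form $w$ from $\sqrt t\,G^1+\sqrt{1-t}\,G^0$. Gaussian integration by parts and the preceding identity give
$$
\frac{d}{dt}\mathbb EF(w)=\frac12\sum_{k,\ell}(\Sigma^1-\Sigma^0)_{k\ell}\,\mathbb E[w_kw_\ell F_{k\ell}]=-\frac14\sum_{k\ne\ell}(d^1_{k\ell}-d^0_{k\ell})\,\mathbb E[w_kw_\ell F_{k\ell}]\ge0 .
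$$
All integrands grow at most exponentially in the Gaussian variables. Let $\beta\to\infty$ and use dominated convergence. $\blacksquare$

Part (b) below is a weighted counterpart of anti-concentration bounds such as that of Nazarov (2003).

**Lemma 9.** *Let $\psi$ be $\Lambda$-Lipschitz, with $\Lambda\le C\sqrt{\log L}$.*

*(a) If $W=1+\max_{k\le L}|w_k^\top Z|$ with $\|w_k\|\le1$, then $\mathbb Ee^{\psi(Z)+CW}\le K\,\mathbb Ee^{\psi(Z)}$.*

*(b) Let $\gamma$ be the gap between the two largest members of a regular family. For all $t>0$,*
$$
\mathbb E\big[e^{\psi(Z)}\mathbf 1\{\gamma(Z)\le t\}\big]\le Kt\,\mathbb Ee^{\psi(Z)}.
$$

*Proof.* (a) Use Hölder's inequality with $a=1+1/\sqrt{\log L}$ and $a'=1+\sqrt{\log L}$. By (F1), $\|e^\psi\|_{L^a}\le K\,\mathbb Ee^\psi$. Also,
$$
\|e^{CW}\|_{L^{a'}}\le e^C\big(2Le^{C^2a'^2/2}\big)^{1/a'}\le K.
$$

(b) We may assume $t\le1/\log L$. Put $u=\sqrt{1-t^2}$ and $Z_u=uZ+tZ'$, where $Z'$ is an independent copy of $Z$. Let $k$ and $\ell$ be the leading label and the runner-up at $Z$. Define $R=\bar h(Z_u)-h_k(Z_u)\ge0$. On $\{\gamma(Z)\le t\}$,
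$$
R\ge-u\gamma(Z)+(1-u)(c_\ell-c_k)+t(b_\ell-b_k)^\top Z'\ge t\big((b_\ell-b_k)^\top Z'-C\big),
$$
since $1-u\le t^2$ and $|c_\ell-c_k|\le C\log L$. As $\|b_\ell-b_k\|\ge c$, it follows that $\mathbb E[R\mid Z]\ge ct\,\mathbf 1\{\gamma(Z)\le t\}$.

On the other hand,
$$
\mathbb E[e^{\psi(Z)}R]=\mathbb E\big[e^{\psi(Z)}(\bar h(Z_u)-\bar h(Z))\big]+(1-u)\,\mathbb E\big[e^{\psi(Z)}b_k^\top Z\big].
$$
By (F2), the first term is at most $2t^2\Lambda\sqrt\Delta\,\mathbb Ee^\psi$. By (a), the second is at most $Kt^2\,\mathbb Ee^\psi$. Dividing by $ct$ proves the claim. $\blacksquare$

### B.3 The hard configuration

Put $r_0=\lfloor r/2\rfloor$ and $\eta=C_1\sqrt{\log L/r}+1/\sqrt{\log L}$, for a large absolute constant $C_1$. Then $\eta\log L\asymp\zeta$, and $\eta$ is as small as needed when $C_0$ is large.

**Lemma 10.** *Assume (1.3), and let $S=[m]$ with $2\le m\le L$. There are $\nu_1,\dots,\nu_L\in\mathbb R^{r_0}\subset\mathbb R^p$, summing to zero, with the following properties. In (a) and (b), the $\nu_i'\in\mathbb R^p$ are any vectors with $\max_i\|\nu_i'-\nu_i\|\le\kappa\eta/8$.*

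*(a) The squared distances between the $\nu_i'$ satisfy (1.1).*

*(b) Let $h_i(z)=\nu_i'^\top z-\|\nu_i'\|^2/2$, $D_k=h_k-\max_{i\ne k}h_i$ and $\mathcal T_\epsilon=\bigcup_{k\in S}\{0<D_k\le\epsilon\}$. For $0<\epsilon\le1$,*
$$
\mathbb E\big[e^{\bar h(Z)}\mathbf 1\{Z\in\mathcal T_\epsilon\}\big]\ge e^{-C\zeta}\,\epsilon\,m\,q(m).
$$

*(c) If $m\le L/2$ and $r\le cL$, the $r_0$th singular value of $(\nu_1,\dots,\nu_L)$ is at least $c\sqrt{L/r}$.*

*Proof.* Let $K_1$ be the factor $K$ in Proposition 1, which does not depend on $\Delta$. Write $q'$ for $q$ computed with $\Delta'$ in place of $\Delta$. At $\Delta'=2$,
$$
q'(m)\le\exp\big(-(\sqrt{2\kappa\log L}-1)^2/4\big)\le1/(4K_1).
$$
By continuity, some $\Delta'\in[2,\Delta]$ satisfies $q'(m)=q(m)\wedge(4K_1)^{-1}$. Fix this value. In this proof, $s=\sqrt{\Delta'/2}$ and $T=[L]\setminus S$.

Draw $u_0,\dots,u_L$ independently and uniformly from $\{\pm r_0^{-1/2}\}^{r_0}$. By Hoeffding's inequality, $\max_{i\ne j}|u_i^\top u_j|\le\eta$ with probability at least $3/4$. Define
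$$
\nu_k=(1-C_2\eta)\,s\,(u_k+\sqrt{1-\kappa}\,u_0)\quad(k\in S),\qquad \nu_\ell=(1+2\eta)\sqrt\kappa\,s\,u_\ell\quad(\ell\in T),
$$
and then subtract the average of these vectors from each.

For (c), form $\lfloor|T|/2\rfloor$ disjoint pairs $(\ell,\ell')$ in $T$. Then
$$
\sum_i\nu_i\nu_i^\top\succeq\frac12\sum_{(\ell,\ell')}(\nu_\ell-\nu_{\ell'})(\nu_\ell-\nu_{\ell'})^\top.
$$
Under the conditions of (c), (F4) shows that the right side dominates $c(L/r)\mathbf I_{r_0}$ with probability at least $3/4$. Fix a realization with the required properties.

For (a), take $C_2$ large. Squared distances within $T$ then lie in $\kappa\Delta'[1+\eta,1+C\eta]$, and all others lie in $\Delta'[1-C\eta,1-\eta]$. Passing to the $\nu_i'$ changes each by at most $\kappa\eta\Delta'$. For small $\eta$, all of them lie in $[\kappa\Delta',\Delta']$, and the largest is at least one.

For (b), let $\mathbb P_k$ denote the law $\mathcal N(\nu_k',\mathbf I_p)$, and put $\omega_k=\mathbb P_k\{D_k>0\}$. Proposition 1, applied with $\Delta'$, gives $\sum_S\omega_k\le K_1mq'(m)\le m/4$. Hence $\omega_k\le1/2$ for at least half of the $k\in S$.

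We next bound each $\omega_k$, $k\in S$, from below. Let $\mathcal A$ be the set of $z$ such that
$$
\begin{gathered}
|u_0^\top z|\vee|u_k^\top z|\le3,\qquad \max_Su_i^\top z\le\sqrt{2\log m}+3,\qquad \max_Tu_i^\top z\le\sqrt{2\log L}+3,\\
\max_i|(\nu_i'-\nu_i)^\top z|\le\eta\big(\sqrt{2\log L}+3\big).
\end{gathered}
$$
A union bound gives $\mathbb P\{Z\in\mathcal A\}\ge1/2$. Let $(t_1,t_2)$ solve (1.4) for $\Delta'$. Put $\eta'=\eta\sqrt{\log L}\ge1$ and
$$
w=(t_1+C_3\eta')u_k+t_2u_0.
$$
Provided that $C_3\eta\le1$, every $z\in\mathcal A$ and $i\ne k$ satisfy
$$
\frac{(\nu_i'-\nu_k')^\top(z+w)-\|\nu_i'-\nu_k'\|^2/2}{s}\le(C-C_3)\eta'+
\begin{cases}
\sqrt{2\log m}-s-t_1, & i\in S,\\
\sqrt{2\kappa\log L}-s-t_1-\sqrt{1-\kappa}\,t_2, & i\in T,
\end{cases}
$$
where $C$ does not depend on $C_3$. Choose $C_3>C$. By the constraints in (1.4), the right side is negative, so $D_k(\nu_k'+z+w)>0$. Consequently
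$$
\omega_k\ge\mathbb P\{Z\in\mathcal A+w\}=\mathbb E\big[\mathbf 1\{Z\in\mathcal A\}e^{-w^\top Z-\|w\|^2/2}\big]\ge e^{-C\zeta}q'(m).
$$
Here we used $w^\top z\le C\sqrt{\log L}$ on $\mathcal A$ and $\|w\|^2\le t_1^2+t_2^2+C\zeta$.

Finally, $D_k$ is $\sqrt\Delta$-Lipschitz. If $\omega_k\le1/2$, then (F3) and the bound $(\log\Phi)'\ge c$ on $(-\infty,0]$ give
$$
\mathbb P_k\{D_k>\epsilon\}\le\Phi\big(\Phi^{-1}(\omega_k)-\epsilon/\sqrt\Delta\big)\le\omega_ke^{-c\epsilon/\sqrt\Delta}.
$$
So $\mathbb P_k\{0<D_k\le\epsilon\}\ge c\,\epsilon\,\omega_k/\sqrt\Delta$ for at least $m/2$ classes. The expectation in (b) equals $\sum_S\mathbb P_k\{0<D_k\le\epsilon\}$, and $q'(m)\ge q(m)/K$. This proves (b). $\blacksquare$

### B.4 Auxiliary facts

We use four standard facts. For (F1) and (F3) see Ledoux (2001), and for (F4) see Vershynin (2018). Identity (F2) follows by expanding in Hermite polynomials.

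**(F1)** (Herbst's argument.) If $\psi$ is $\Lambda$-Lipschitz and $a\ge1$, then $\|e^{\psi(Z)}\|_{L^a}\le e^{(a-1)\Lambda^2/2}\,\mathbb Ee^{\psi(Z)}$.

**(F2)** Let $Z_v=vZ+\sqrt{1-v^2}\,Z'$, with $Z'$ an independent copy of $Z$. If the locally Lipschitz functions $f,g$ and their gradients are square integrable under the Gaussian law, then for $0\le u\le1$,
$$
\mathbb E f(Z)g(Z)-\mathbb Ef(Z)g(Z_u)=\int_u^1\mathbb E\,\nabla f(Z)^\top\nabla g(Z_v)\,dv .
$$

**(F3)** (Gaussian isoperimetry.) If a set has standard Gaussian measure $\Phi(a)$, its $t$-neighborhood has measure at least $\Phi(a+t)$.

**(F4)** Let $G$ be an $N\times d$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-t^2}$, its singular values lie within $C(\sqrt d+t)$ of $\sqrt N$. If its entries are independent standard normals, then $\mathbb P\{\|G\|>\sqrt N+\sqrt d+t\}\le e^{-t^2/2}$.
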